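# PERFECT KERNELS FOR RANDOM FORESTS

Claude

*Autonomous unpublished manuscript*

## Abstract

Breiman asked how trees could be grown so that the kernel of a random forest reproduces a constant multiple of the true margin. We answer this in distribution space: the forest has infinitely many trees, its cuts may depend on the known distribution, and the inputs have a positive $C^1$ density on the $D$-dimensional cube. Suppose the margin is $C^D$, has nonzero gradient at its zeros, and is constant near the faces of the cube. Then trees with a bounded number of leaves give a perfect kernel. There are also forests of bounded size that attain the Bayes risk exactly by averaging, and by voting. If $C^D$ is weakened to $C^\beta$, with $1<\beta<D$ not an integer, the best kernel built from $T$-leaf trees has error $O(T^{-\beta/(D-\beta)})$. A matching lower bound shows that this exponent and the threshold $D$ are sharp. The condition at the faces cannot be dropped, even for linear margins.

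## 1 Introduction

Breiman [2000] described a random forest as a kernel acting on the margin $P(1|x)-P(-1|x)$. He observed that symmetric kernels misplace curved class boundaries, and that letting the labels influence the cuts skews the kernel and reduces this bias. His Section 8 closes by asking how tree construction could give a "perfect kernel", one that returns the margin itself up to a constant factor.

His completeness theorem for boosting does not settle the matter, because it allows arbitrary coefficients and leaf labels. In a forest the weights are probabilities and the distribution dictates the value of each leaf. Only the positions of the cuts are free.

### 1.1 What Is Known About Forest Bias

For trees with $T$ leaves in dimension $D$, a single tree typically has error at least of order $T^{-1/D}$ (see Tan, Agarwal and Yu [2022]). Averaging trees grown without the labels improves on single trees (Arlot and Genuer [2014]). For a $C^\beta$ function, Mondrian forests with about $T$ leaves have bias $O(T^{-\min(\beta,2)/D})$ away from the faces (Mourtada, Gaïffas and Scornet [2020]). Cattaneo, Klusowski and Underwood [2025] reach $T^{-\beta/D}$ for every $\beta$ by combining forests with signed coefficients. Forest kernels are studied by Scornet [2016] and by Dagdoug, Dombry and Duchamps [2025].

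In density estimation, a positive kernel whose bandwidth depends on the unknown function can remove the leading bias term (Abramson [1982]), and at suitable points all of the bias (Sain and Scott [2002]). This is the closest idea to ours. A forest cannot choose a bandwidth separately at each point, since its leaves must tile the space.

### 1.2 How Far Can Skewness Go?

We show that the right exponent for skewed kernels is $\beta/(D-\beta)$, and that from $\beta=D$ on the error is zero at a finite tree size. No signed coefficients are needed. These results concern what forests can represent. We do not give a method for learning the cuts from a finite sample.

## 2 Assumptions and Outline of Results

### 2.1 Framework

Let $D\ge2$ and $\mathcal X=[0,1]^D$. The input distribution $P$ has a density $p$ that is positive and $C^1$ on $\mathcal X$. Write
$$f(x)=P(1|x)-P(-1|x),\qquad Z=\{f=0\},\qquad \mu(R)=\int_R f\,dP,\qquad f_R=\mu(R)/P(R).$$

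A tree partitions $\mathcal X$ into boxes of positive volume, its leaves, by successive cuts parallel to the axes. A *forest of size $T$* is a probability distribution on trees with at most $T$ leaves. It may depend on $P$ and $f$. Let $R_x$ be the leaf containing $x$, and let $K(x,z)$ be the probability that $x$ and $z$ share a leaf. The forest has three scores:
$$Kf(x)=\int K(x,z)f(z)P(dz)=E\,\mu(R_x),\qquad Af(x)=E\,f_{R_x},\qquad Vf(x)=E\operatorname{sign}\mu(R_x).$$
These are Breiman's kernel score, the average and the vote, with $\operatorname{sign}0=1$. Each classifies by its sign. The kernel is *perfect* if $Kf=cf$ for some $c>0$. Statements about scores hold up to Lebesgue null sets.

**Definition 1.** *The margin is* regular *if it is $C^1$ and $\nabla f\ne0$ on $Z$. It is* level *if it is constant near the boundary of $\mathcal X$. It is* enclosed *if $Z$ is nonempty and lies in the interior of $\mathcal X$.*

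A regular, level margin that has a zero is enclosed. If $Z$ is empty, the one-leaf tree already attains the Bayes risk.

For $S\subset\{1,\dots,D\}$ put $\partial^S=\prod_{j\in S}\partial_j$. Let $\mathcal M$ be the class of continuous functions whose weak derivatives $\partial^S$ are all bounded. It contains $C^D(\mathcal X)$, and it is closed under products and under composition with smooth functions of one variable. The Hölder class $C^\beta$ consists of restrictions to $\mathcal X$ of $C^\beta$ functions on $\mathbb R^D$. An unmarked norm is an essential supremum.

### 2.2 Non-Technical Outline of Results

Section 3 gives two devices. Any function in $\mathcal M$ is an exact average of step functions on random grids. Also, a few extra cuts turn the contribution of a grid cell down by a chosen factor. Section 4 combines these into a perfect kernel.

Section 5 treats averaging and voting. Both can attain the Bayes risk, and the average can be exactly unbiased on a neighborhood of the class boundary. Section 6 finds the optimal rate for rougher margins. Section 7 shows why the restrictions in these theorems are there.

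## 3 Two Devices

### 3.1 Random Grids

Given $a=(a_1,\dots,a_D)$, draw independent $L_1,\dots,L_D$. Each equals $1$ with probability $1/2$ and is otherwise uniform on $[1,2]$. The grid $G(a)$ tiles $\mathbb R^D$ by cells with sides $a_jL_j$, at a uniformly random offset. Let $Q_x$ be the cell containing $x$. Grids with random pitch and offset are the random binning of Rahimi and Recht [2007]. Our choice of pitch makes the smoothing locally invertible.

**Lemma 1.** *Let $w\in\mathcal M$ on $\mathbb R^D$ and $\sigma\in\{-1,1\}^D$. There is a function $m$ on cells, with $m(Q)$ depending linearly and locally on $w$, such that*
$$E\,m(Q_x)=w(x),\qquad |m|\le4^D\max_S\Big(\prod_{j\in S}a_j\Big)\|\partial^Sw\|.$$
*If $m(Q)\neq0$ and $z$ is the center of $Q$, then some $y\in\operatorname{supp}w$ has $\tfrac12\le\sigma_j(z_j-y_j)/a_j\le\tfrac32$ for every $j$.*

Proof: By scaling and reflection take all $a_j=\sigma_j=1$. In one dimension, give the cell $[s,s+L)$ the value $2w(s-1)$ if $L=1$, and $2Lw'(s)$ if $L>1$. Given $L$, the left end of $Q_x$ is uniform on $(x-L,x]$. So
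$$E\,m(Q_x)=\int_{x-1}^xw(s-1)\,ds+\int_1^2\big(w(x)-w(x-L)\big)\,dL=w(x).$$
Now apply this in each variable. For the cell with lower corner $s$, let $S=\{j:L_j>1\}$. Put $y_j=s_j$ for $j\in S$ and $y_j=s_j-1$ otherwise. The resulting formula is
$$m(Q)=2^D\Big(\prod_{j\in S}L_j\Big)\partial^Sw(y).\tag{1}$$
The bound and the support statement can be read from (1). The identity passes from smooth $w$ to $\mathcal M$ by mollification. ∎

### 3.2 Cuts of Equal Mass

**Lemma 2.** *Let $Q$ be a box and $1/n\le q\le1$. There is a random tree on $Q$, with at most $n$ leaves, such that $E\,\mu(R_x)=q\mu(Q)$ throughout $Q$.*

Proof: If $\mu(Q)=0$, make no cut. Otherwise $t\mapsto\mu(Q\cap\{x_1\le t\})$ runs continuously from $0$ to $\mu(Q)$. Cutting where it first reaches $k\mu(Q)/n$, for $k=1,\dots,n-1$, gives $n$ leaves of mass $\mu(Q)/n$. Randomize between making all these cuts and making none. ∎

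### 3.3 The Grid Before Correction

For a box of fixed shape centered at $z$, let $F(z)$ be the $P$-mean of $f$ over the box. Let $v_a(x)=E\,f_{Q_x}$ for the grid $G(a)$.

**Lemma 3.** *Let $f$ be $C^1$. As $\ell\to0$, the following hold uniformly on compact subsets of the interior of $\mathcal X$. Uniformly over shapes with sides at most $2\ell$,*
$$F-f=o(\ell),\qquad\nabla F-\nabla f=o(1).$$
*Uniformly over $h$ and $a$ with $h\le a_j\le\ell$ for all $j$,*
$$v_a-f=o(\ell),\qquad\nabla v_a-\nabla f=o(1),\qquad h^{|S|-1}\partial^Sv_a=o(1)\quad(|S|\ge2).$$

Proof: Since $p$ is Lipschitz, the $P$-barycenter of the box is $z+O(\ell^2)$. Taylor expansion gives $F-f=o(\ell)$. Differentiating the ratio that defines $F$ shows that $\partial_iF(z)$ is the $P$-mean over the box of
$$\partial_if+(f-F(z))\,\partial_i\log p.\tag{2}$$
The second term is $O(\ell)$, so $\nabla F-\nabla f=o(1)$.

Given $L$, the mean of $f_{Q_x}$ is the Lebesgue average of $F$ over a box centered at $x$. This gives the first two claims about $v_a$. For the last, pick $i\in S$ and let $\partial_i$ fall on $F$. Each remaining derivative turns an average into a difference divided by a length at least $h$. The differences of $\partial_iF$ are $o(1)$. ∎

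## 4 A Perfect Kernel Exists

**Theorem 1.** *Let $f\in\mathcal M$ be regular and level. There is $c>0$ such that, for every sufficiently large $T$, some forest of size $T$ has*
$$Kf=\frac cT\,f\quad\text{on }\mathcal X.$$
*If $f\in\mathcal M$ is only regular, the same is true on any prescribed closed box in the interior of $\mathcal X$.*

For use in Section 6, we show that the kernel can return any suitable function near $f$.

**Definition 2.** *A function $g\in\mathcal M$ is an* $(\varepsilon,h)$-target *if*
$$\|g-f\|\le\varepsilon,\qquad\|\nabla g-\nabla f\|\le\varepsilon,\qquad h^{|S|-1}\|\partial^Sg\|\le\varepsilon\quad(|S|\ge2).$$

**Proposition 1.** *Let $f$ be regular and let $B$ be a closed box in the interior of $\mathcal X$. There are $\varepsilon,C_1,C_2>0$ such that, for every $h\le\varepsilon$ and every $(\varepsilon,h)$-target $g$, some forest of size $C_1h^{1-D}$ has $Kf=C_2h^{D-1}g$ on $B$. If $f$ is constant outside a compact subset of the interior of $B$, and $g=f$ outside $B$, the identity holds on $\mathcal X$.*

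If $f\in\mathcal M$, then $f$ is itself an $(\varepsilon,h)$-target for all small $h$. Theorem 1 follows on taking $C_1h^{1-D}=T$.

Proof of Proposition 1: We will choose a small $\ell$ and then a much smaller $\varepsilon$. Constants $C$ do not depend on $\ell,\varepsilon,h$ or $g$.

a) *The grids.* Choose $j$ uniformly from $\{1,\dots,D\}$. Use $G(a)$ with $a_j=\ell$ and $a_i=h$ for $i\ne j$, so that the cells are thin needles in direction $j$. Restrict the grid to $\mathcal X$, and erase each cut in coordinate $i$ that is within $a_i$ of $0$ or $1$. Every cell now has sides in $[a_i,3a_i]$, and there are at most $1/(\ell h^{D-1})$ cells. Put
$$c_0=\tfrac12\ell h^{D-1}\min p,\qquad n=\lceil4\cdot3^D\max p/\min p\rceil.$$
Then every cell satisfies
$$2/n\le c_0/P(Q)\le1/2.\tag{3}$$
Let $v(x)=E\,f_{Q_x}$, where the expectation includes the choice of $j$.

b) *The error to be removed.* Fix a smooth $\zeta$ that equals $1$ on $B$ and is supported in the interior of $\mathcal X$. Let $w=\zeta(g-v)$, and define
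$$\|w\|_*=\max\Big\{\ell^{-1}\|w\|,\ \max_{S\ne\emptyset}h^{|S|-1}\|\partial^Sw\|\Big\}.$$
Suppose a function $\chi$ has $|\partial^S\chi|\le C\ell^{-|S|}$ for all $S$. Since $h\le\ell$, the Leibniz rule shows that multiplication by $\chi$ increases this norm by at most a constant factor. For small $\ell$ the erased cuts do not affect $v$ near $\operatorname{supp}\zeta$. Lemma 3 therefore gives
$$\|w\|_*\le\omega(\ell)+C\varepsilon/\ell,\qquad\text{where }\omega(\ell)\to0\text{ as }\ell\to0.\tag{4}$$

c) *Avoiding cells of small mass.* Lemma 2 has little effect on a cell whose mass is near zero. We represent $w$ without using such cells.

By regularity there is $\gamma>0$ such that the sets $\{|f|>\gamma\}$ and $\{\tau\partial_jf>\gamma\}$, for $\tau=\pm1$ and $1\le j\le D$, cover $\mathcal X$. Fix a subordinate smooth partition of unity $\chi_0,\chi_{j,\tau}$. Mollify the indicator of $\{f>0\}$ at a radius that is a small fixed multiple of $\ell$. This gives a function $\rho$ with $|\partial^S\rho|\le C\ell^{-|S|}$ such that, within $\operatorname{supp}\zeta$,
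$$f\ge-\gamma\ell/8\ \text{ on }\operatorname{supp}\rho,\qquad f\le\gamma\ell/8\ \text{ on }\operatorname{supp}(1-\rho).$$

Apply Lemma 1 to $\chi_{j,\tau}\rho w$ on grid $j$, with $\sigma_j=\tau$. A cell that is used has center $y+\tau te_j+O(h)$. Here $y$ is in the support of this function, $e_j$ is the $j$th unit vector, and $\ell/2\le t\le3\ell/2$. By Lemma 3,
$$f_Q\ge-\gamma\ell/8+\gamma\ell/2-o(\ell)-O(h)\ge\gamma\ell/4$$
once $\ell$ and $\varepsilon/\ell$ are small. For $\chi_{j,\tau}(1-\rho)w$ use grid $j$ with $\sigma_j=-\tau$, which gives $f_Q\le-\gamma\ell/4$. For $\chi_0w$ use grid $1$, where the cells used have $|f_Q|\ge\gamma/2$. All these cells are within $O(\ell)$ of $\operatorname{supp}\zeta$, so none was altered in a).

Add the representations, and multiply by $D$ to allow for the random choice of $j$. We obtain functions $m_j$ such that
$$E\,m_j(Q_x)=w(x),\qquad|m_j|\le C\ell\|w\|_*,\qquad m_j(Q)=0\ \text{ unless }|f_Q|\ge\gamma\ell/4.$$
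The middle bound uses $\prod_{i\in S}a_i\le\ell h^{|S|-1}$ for $S\ne\emptyset$.

d) *The last cuts.* By (4) we can choose $\ell$ and then $\varepsilon$ so that $|m_j(Q)|\le|f_Q|/2$ for every cell. With $0/0=0$, set
$$q(Q)=\frac{c_0}{P(Q)}\Big(1+\frac{m_j(Q)}{f_Q}\Big).$$
By (3), $1/n\le q(Q)\le1$. Apply Lemma 2 in each cell. The trees have at most $n/(\ell h^{D-1})$ leaves, and
$$Kf(x)=c_0\,E\big[f_{Q_x}+m_j(Q_x)\big]=c_0\big(\zeta g+(1-\zeta)v\big)(x).$$
This equals $c_0g$ on $B$. Under the additional hypothesis, $v=f=g$ outside $B$ when $\ell$ is small. ∎

## 5 Averaging and Voting Reach the Bayes Risk

Lemma 2 uses the fact that $Kf$ weights each leaf by its probability. The average and the vote do not, so they need a different construction.

**Theorem 2.** *Let $f\in\mathcal M$ be regular and enclosed. There is a finite $T$ such that:*

*i) Some forest of size $T$ has $Af=f$ on a neighborhood of $Z$, and $Af$ has the sign of $f$ elsewhere.*

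*ii) For some forest of size $T$, $Vf$ has the sign of $f$ off $Z$.*

*In both cases the error rate equals the Bayes risk.*

Part i) is the case $g=f$ of the following.

**Proposition 2.** *Let $f$ be regular and enclosed. There are a neighborhood $U$ of $Z$ and constants $\varepsilon,C_1>0$ with this property. For every $h\le\varepsilon$ and every $(\varepsilon,h)$-target $g$, some forest of size $C_1h^{1-D}$ has $Af=g$ on $U$, while $Af$ has the sign of $f$ outside $U$.*

The idea is that one random cut in a needle crossing $Z$ can produce a prescribed increasing profile near the crossing. Lemma 1 assembles these profiles into a prescribed function. A closed boundary needs needles in several directions, and the pieces have to be joined without creating new bias. The proofs are in the Appendices.

## 6 Rough Margins: The Exact Rate

**Theorem 3.** *Let $1<\beta<D$, with $\beta$ not an integer, and put $\alpha=\beta/(D-\beta)$. Constants may depend on $f$ and $P$.*

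*i) Let $f\in C^\beta$ be regular and level. For all large $T$ there are a forest of size $T$ and $\lambda>0$ with $\|\lambda Kf-f\|\le CT^{-\alpha}$.*

*ii) Let $f\in C^\beta$ be regular and enclosed. There is a neighborhood $U$ of $Z$ such that, for all large $T$, some forest of size $T$ has $|Af-f|\le CT^{-\alpha}$ on $U$. Its error rate under averaging exceeds the Bayes risk by at most $CT^{-2\alpha}$.*

*iii) There is a regular, level, enclosed $f\in C^\beta$ such that, for every $T$, every forest of size $T$, every real $\lambda$ and every neighborhood $U$ of $Z$,*
$$\int|\lambda Kf-f|\,dP\ge cT^{-\alpha},\qquad\int_U|Af-f|\,dP\ge c_UT^{-\alpha},$$
*where $c,c_U>0$. In particular, no forest of finite size has a perfect kernel for this $f$.*

Proof of i) and ii): Convolve $f$ at scale $\eta$ with a smooth, compactly supported function of integral one whose moments of orders $1,\dots,D$ vanish. By Taylor's theorem the result $g$ satisfies
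$$\|g-f\|\le C\eta^\beta,\qquad\|\nabla g-\nabla f\|\le C\eta^{\beta-1},\qquad\|\partial^Sg\|\le C\max(1,\eta^{\beta-|S|}).$$
Take $\eta=Mh^{(D-1)/(D-\beta)}$. For $\beta<s\le D$,
$$h^{s-1}\eta^{\beta-s}=M^{\beta-s}h^{(\beta-1)(D-s)/(D-\beta)}\le M^{\beta-s}.$$
So for a large fixed $M$, $g$ is an $(\varepsilon,h)$-target for all small $h$. If $f$ is level, extend it by its constant value before convolving. Then $g=f$ outside a fixed interior box.

Apply Proposition 1 or 2 with $C_1h^{1-D}=T$. The error is $O(\eta^\beta)=O(T^{-\alpha})$. In ii) the sign can be wrong only where $|f|\le CT^{-\alpha}$. By regularity this set has probability $O(T^{-\alpha})$. The excess risk is the integral of $|f|$ over the set where the sign is wrong, so it is $O(T^{-2\alpha})$.

Proof of iii): Take a smooth, regular, level, enclosed $f_0$ with $|f_0|\le1/2$ and $\int f_0\,dP\ne0$. Let $\zeta$ be smooth, supported in the interior of $\mathcal X$, and equal to $1$ near $\{f_0=0\}$. Put
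$$\phi_k(x)=\prod_{j=1}^D\cos(2\pi2^kx_j),\qquad f=f_0+\delta\zeta\sum_{k\ge1}2^{-k\beta}\phi_k.$$
The sum is a Weierstrass series and lies in $C^\beta$. For small $\delta>0$, $f$ is a regular, level, enclosed margin, $\mu(\mathcal X)\ne0$, and $\zeta=1$ near $Z$.

Fix a dyadic cube $Q\subset U$, of side $2^{-k_0}$, on which $\zeta=1$. The $\phi_k$ with $k\ge k_0$ are orthogonal on $Q$. The rest of $f$ is smooth there, and one integration by parts in each variable bounds its integral against $\phi_k$ by $C2^{-kD}$. Hence, for some $c_1>0$,
$$\int_Qf\phi_k\,dx\ge c_12^{-k\beta}-C2^{-kD}\qquad(k\ge k_0).$$

Every box $R$ has $|\int_{R\cap Q}\phi_k\,dx|\le2^{-kD}$. Suppose $u=E\sum_Ru_R1_R$, summed over leaves, with $E\sum_R|u_R|\le W$ and $W\ge1$. Then
$$\int_Q|u-f|\,dx\ge c_12^{-k\beta}-(W+C)2^{-kD}.$$
Take the least $k\ge k_0$ for which the second term is at most half the first. This gives
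$$\int_Q|u-f|\,dP\ge c_QW^{-\alpha}.\tag{5}$$

For $u=Af$ we may take $W=T$. For $u=\lambda Kf$ we have $\sum_R|u_R|\le|\lambda|$, so it remains to bound $\lambda$. By Cauchy–Schwarz,
$$\int f\,Kf\,dP=E\sum_R\mu(R)^2\ge\mu(\mathcal X)^2/T.$$
We may assume $\int|\lambda Kf-f|\,dP\le1$. Then $|\lambda\int fKf\,dP|\le2$, so $|\lambda|\le2T/\mu(\mathcal X)^2$. Now apply (5) with any one fixed $Q$. ∎

The quantity $W$ controls Hardy–Krause variation, whose role for boosted ensembles is discussed by Ki and Guntuboyina [2026]. Theorem 3 shows that forests attain the rate this constraint allows, although they cannot choose their leaf values.

## 7 Why the Restrictions Are There

### 7.1 Faces and Degenerate Zeros

**Proposition 3.** *Let $P$ be uniform. No forest of finite size has a perfect kernel if either*

*i) $f(x)=b-x_1$ with $1/2\le b\le1$, or*

*ii) $f$ is continuous, vanishes at one point $x_0$, and is positive elsewhere.*

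Proof: i) The function $\Phi(t)=\int_0^t(b-s)\,ds$ satisfies $0\le\Phi(t)\le t$. So a leaf ending at $x_1=t$ has mass at most $t$, and a leaf starting there has mass at least $-t$. Along a line parallel to the first axis, $\mu(R_x)$ therefore drops by at most $2t$ at a cut located at $t$.

Suppose $Kf=cf$. Choose a line on which this holds almost everywhere, and on it points $t_1>t_2>\cdots>0$ where it holds, with $t_{k+1}\le t_k/2$. If $N_k$ counts the cuts crossing the line in $[t_{k+1},t_k]$, then
$$c(t_k-t_{k+1})\le2t_k\,EN_k.$$
Thus $EN_k\ge c/4$ for every $k$, and the expected number of leaves is infinite.

ii) Every leaf has positive mass, so $Kf\ge E\min_R\mu(R)>0$. But $cf(x)\to0$ as $x\to x_0$. ∎

### 7.2 Bias That Averaging Cannot Remove

**Proposition 4.** *Let $f$ be regular and enclosed, with $\|f\|<1$.*

*i) Every forest of size $T$ has $\int_{\mathcal X}|Af-f|\,dP\ge cT^{-2/D}$.*

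*ii) Fix a cube $Q\subset\mathcal X$ and a small $\delta>0$. If one forest of size $T$ is used for all the margins $f$, $f+\delta x_1,\dots,f+\delta x_D$ and $f+\delta|x|^2$, then for one of them the average has $L_1(Q)$ error at least $cT^{-2/D}$.*

*The constants $c>0$ do not depend on $T$ or on the forest.*

So the bias that Theorem 2 removes near $Z$ cannot be removed everywhere, and removing it requires cuts that depend on the margin.

Proof: For any cube $Q$, convexity gives
$$\sum_R|R\cap Q|^{1+2/D}\ge|Q|^{1+2/D}T^{-2/D}.\tag{6}$$

i) At a point of $Z$ maximizing $\sum_jx_j$, all partial derivatives of $f$ are nonzero. Take a cube $Q$ on which they are bounded away from zero. Integrating along the longest side of $R\cap Q$ gives $\int_{R\cap Q}(f-f_R)^2dP\ge c|R\cap Q|^{1+2/D}$. Now use (6), $|f|\le1$ and the identity
$$\int f(f-Af)\,dP=E\sum_R\int_R(f-f_R)^2dP.$$

ii) We use the test functions of Korovkin [1960]. Let $b_i$ and $b_0$ be the biases of $A$ on $x_i$ and on $|x|^2$. Then $b_0(x)-2\sum_ix_ib_i(x)$ is the expected $P$-mean of $|z-x|^2$ over $z\in R_x$. This is at least $cE|R_x|^{2/D}$. Integrate over $Q$, and use (6) and the linearity of $A$. ∎

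## 8 Discussion

### 8.1 Sharpness and Skewness

Breiman reached the Bayes risk in the limit of infinitely sharp kernels. Theorems 1 and 2 show that, for the smooth margins they cover, skewness can do so at a finite tree size. In the kernel construction the needles keep a fixed length as $T$ grows. The detail resolved in Theorem 3 has scale $T^{-1/(D-\beta)}$, which is finer even than the needle width $T^{-1/(D-1)}$. That detail is carried by the distribution of the cuts.

### 8.2 Unanswered Questions

Our forests use the true distribution and infinitely many trees. The size needed depends on the margin, and our constants grow at least exponentially with $D$. We do not know how much of the gain a practical splitting rule can keep.

The lower bound in Theorem 3 concerns the scores. The best rate for the classification error of rough margins remains open, as does a description of exactly what behavior at the faces permits a perfect kernel.

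## Appendix I. One Patch of the Boundary

Let $f$ be regular and enclosed, and put $\vartheta=10^{-4}$. At $y\in Z$ choose $j$ with $\partial_jf(y)\ne0$. Use coordinates $(t,x')$ centered at $y$, where $t=\pm(x_j-y_j)$ is oriented so that $s=\partial_tf(y)>0$. Choose $r$, and then $r'$, so small that the *patch*
$$B^*=\{|t|\le2r,\ |x'|_\infty\le3r'\}$$
lies in the interior of $\mathcal X$ and on it
$$0.9s\le\partial_tf\le1.1s,\qquad\max p\le2\min p,\qquad|f(0,x')|\le\vartheta sr/4.$$
Call $\{|t|<\vartheta r\}$ the *slab*. In the patch but outside the slab, $f$ has the sign of $t$ and $|f|\ge\vartheta sr/2$.

**Lemma 4.** *Let $\tilde B=[-r_1,r_2]\times B'$, where $r\le r_1,r_2\le2r$ and $B'$ is a box in $\{|x'|_\infty\le2.5r'\}$.*

*i) There is $\varepsilon'>0$ such that, if $h\le\varepsilon'$ and $G$ is an $(\varepsilon',h)$-target on $B^*$, some random tree on $\tilde B$ with at most $Ch^{1-D}$ leaves has average $G$ in the slab.*

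*ii) If $G\in\mathcal M$ on $B^*$, $|G|\le3/4$ and $\operatorname{ess\,inf}\partial_tG>0$, some random tree on $\tilde B$ with a bounded number of leaves has vote $G$ in the slab.*

*In both cases the score has the sign of $f$ outside the slab. The constants and the bounds on the number of leaves do not depend on $\tilde B$.*

Proof: a) *A profile for each needle.* In the variables $x'$, use the $(D-1)$-dimensional random grid of Section 3.1 with all $a_i=h$. Write $z'(Q)$ for the center of a cell $Q$, and put
$$w(t,x')=G(t,x')-E\,G(t,z'(Q_{x'})),\qquad\Delta=\max_{|S|\ge2}h^{|S|-1}\|\partial^SG\|.$$
The subtracted term is an average of translates of $G$ by $O(h)$. So for every set $S'$ of transverse coordinates, including the empty set,
$$h^{|S'|}|\partial^{S'}w|\le Ch(\|\nabla G\|+\Delta),\qquad h^{|S'|}|\partial^{S'}\partial_tw|\le C\Delta.$$

Let $m_t$ represent $w(t,\cdot)$ as in Lemma 1. For small $h$ and cells meeting $B'$, this uses only values of $G$ in $B^*$. Formula (1) commutes with $\partial_t$. Hence for almost every $Q$ the profile
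$$u_Q(t)=G(t,z'(Q))+m_t(Q)$$
is Lipschitz in $t$, and
$$E\,u_{Q_{x'}}(t)=G(t,x'),\qquad|m_t|\le Ch(\|\nabla G\|+\Delta),\qquad|\partial_tm_t|\le C\Delta.\tag{7}$$
Cut $\tilde B$ into the needles $[-r_1,r_2]\times(Q\cap B')$. By (7), it suffices to make one random cut in each needle so that its expected score in the slab is $u_Q$.

b) *The two leaves of a needle.* Measure $t$ in units of $r$, and $f$ in units of $sr$. Let $\varphi(t)$ be the $p$-weighted mean of $f$ over the cross-section of the needle at $t$. As in (2), $\varphi'$ is the mean of $\partial_tf$ plus $O(h)$. So for small $h$,
$$1/2\le\varphi'\le2,\qquad|\varphi(0)|\le\vartheta/4.$$
The marginal density of $t$ in the needle varies by a factor of at most $2$.

For a cut at $t\in[-\vartheta,\vartheta]$, let $\varphi_-(t)$ and $\varphi_+(t)$ be the means of $f$ on the lower and upper leaves. The upper leaf has length at least $1-\vartheta$, so its barycenter is at least $(1-\vartheta)/4$ above $t$. Thus $\varphi_+(t)-\varphi(t)\ge(1-\vartheta)/8$. The lower leaf is symmetric. It follows that
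$$-5\le\varphi_-(t)\le-\tfrac1{10},\qquad\tfrac1{10}\le\varphi_+(t)\le5.\tag{8}$$
We use only such cuts. This proves the claim about signs outside the slab.

c) *Averaging.* Measure $u=u_Q$ in the same units as $f$. For small $\varepsilon'$, (7) gives $0\le u'\le2$ and $|u|\le2\vartheta$ on $[-\vartheta,\vartheta]$. Place the cut in $(-\vartheta,\vartheta)$ with density $u'/(\varphi_+-\varphi_-)$. By (8) this uses probability at most $20\vartheta$. Its contribution to the average at a point $t$ of the slab is $u(t)+b$, where
$$b=-u(-\vartheta)+\int_{-\vartheta}^{\vartheta}\frac{\varphi_-\,u'}{\varphi_+-\varphi_-},\qquad|b|\le102\vartheta<\tfrac1{20}.$$
A cut at $-\vartheta$ gives the whole slab a constant value at least $1/10$. A cut at $\vartheta$ gives it a constant value at most $-1/10$. The remaining probability exceeds $1/2$, so it can be divided between these two cuts to contribute exactly $-b$.

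d) *Voting.* Here $G$ is fixed, so $\Delta\to0$ as $h\to0$. For small $h$, (7) shows that $u_Q$ is increasing and $|u_Q|\le1$. By (8), the lower leaf votes $-1$ and the upper leaf votes $+1$. Give the cut the distribution function $(1+u_Q)/2$ on $(-\vartheta,\vartheta)$, with the remaining mass at the two endpoints. ∎

## Appendix II. Proof of Proposition 2 and Theorem 2

a) *Joining the patches.* The *core* of a patch is $\{|t|<r,\ |x'|_\infty<r'\}$. Choose patches $B_1^*,\dots,B_N^*$ whose cores cover $Z$. Choose $\kappa>0$ so that the cores cover $\{|f|\le3\kappa\}$ and $3\kappa<\vartheta sr/2$ for every patch. Put
$$U=\{|f|<\kappa\},\qquad U'=\{|f|<2\kappa\}.$$
Take smooth $\chi_k$ with values in $[0,1]$, compactly supported in the intersection of $U'$ with the $k$th core, such that $\sum_k\chi_k=1$ on $U$.

Grow a tree as follows.

i) Choose $k$ uniformly. In the coordinates of patch $k$, choose $\xi$ uniformly in $[r',2r']$.

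ii) Independently lay down a grid of cubes of side $\ell$, with a uniform offset.

iii) Let $\tilde B$ be the union of the cubes whose centers lie in $\{|t|\le3r/2,\ |x'|_\infty\le\xi\}$.

iv) Keep the cubes outside $\tilde B$, intersected with $\mathcal X$, as leaves. Inside $\tilde B$ use Lemma 4, with a function $G_k$ specified below.

For small $\ell$, $\tilde B$ is a box of the kind required in Lemma 4. Its faces lie on grid planes, so the whole partition is a tree.

Let $\Psi_k(z)$ be the probability, over $\xi$, that $z$ lies in the set in iii). Its discontinuities lie where $|f|>3\kappa$. Elsewhere it is locally Lipschitz, with a constant independent of $\ell$.

Let $F(z)$ be the $P$-mean of $f$ on the cube of side $\ell$ centered at $z$. Write $\langle H\rangle(x)$ for the Lebesgue average of a function $H$ over the cube of side $\ell$ centered at $x$. Then
$$|\partial^S\langle H\rangle|\le(2/\ell)^{|S|}\|H\|.\tag{9}$$
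Put $\psi_k=\langle\Psi_k\rangle$. For small $\ell$, $\psi_k=1$ on $\operatorname{supp}\chi_k$. Every point of $U\cap\tilde B$ is in the slab. So on $U$ the score of the forest is
$$\frac1N\sum_k\Big[\langle(1-\Psi_k)H\rangle+\psi_kG_k\Big],\tag{10}$$
where $H=F$ for the average and $H=\operatorname{sign}F$ for the vote.

Now consider a point outside $U$. For small $\ell$, any grid cube containing it has mass of the correct sign. By Lemma 4, the score of the forest there has the sign of $f$ provided that
$$G_k\text{ has the sign of }f\text{ on }B_k^*\setminus U,\quad\text{for every }k.\tag{11}$$

b) *Averaging.* On $U'$ define
$$e=\frac1N\sum_k\Big[\langle(1-\Psi_k)F\rangle-(1-\psi_k)g\Big],$$
and set $G_k=g-N\chi_ke$. On $U$, (10) equals $g+e-\sum_k\chi_ke=g$.

It remains to check that Lemma 4 applies. The $k$th term of $e(x)$ is the average, over $|u|_\infty\le\ell/2$, of
$$(1-\Psi_k(x+u))\,(F(x+u)-g(x)).$$
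By Lemma 3 the second factor is $O(\ell+\varepsilon)$, and its gradient in $x$ is $o(1)+O(\varepsilon)$ as $\ell\to0$. Hence $\|e\|+\|\nabla e\|\le o(1)+C\varepsilon$. By (9), the Leibniz rule and $h\le\varepsilon$,
$$h^{|S|-1}\|\partial^Se\|\le C_\ell\,\varepsilon\qquad(|S|\ge2).$$
Choose $\ell$ small, and then $\varepsilon$ small. Each $G_k$ is then an $(\varepsilon',h)$-target with $\|G_k-f\|<\kappa$, so (11) also holds. The number of leaves is $O(\ell^{-D}+h^{1-D})$ with $\ell$ fixed. This proves Proposition 2 and Theorem 2 i).

c) *Voting: the uncorrected vote.* Now let $f\in\mathcal M$. We choose a small $\theta$ and then a small $\ell\le\theta$. Constants $c,C$ depend on neither. On $U'$ put
$$v=\langle\operatorname{sign}F\rangle,\qquad e=\frac1N\sum_k\langle(1-\Psi_k)\operatorname{sign}F\rangle.$$
By (9), both have gradient at most $C/\ell$. Also
$$\langle(1-\Psi_k)\operatorname{sign}F\rangle=(1-\psi_k)v+O(\ell).\tag{12}$$

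Suppose $x\in U'$ and $f(x)\ge\theta\ell$. For $|u|_\infty\le\ell/2$, Lemma 3 gives
$$F(x+u)+F(x-u)=2f(x)+o(\ell)>0.$$
So the votes of these two cubes have a nonnegative sum. Both are $+1$ when $|u|\le c\theta\ell$. The case $f(x)\le-\theta\ell$ is symmetric. Therefore
$$v\operatorname{sign}f\ge c\theta^D\quad\text{on }U'\cap\{|f|\ge\theta\ell\}.\tag{13}$$

If $|f(x)|\le2\theta\ell$, move from $x$ in the $t$ direction of a core containing it. Within distance $C\theta\ell$, $f$ takes both values $\pm\theta\ell$. By (13), $v$ vanishes within that distance. The gradient bound and (12) now give
$$|v|+|e|\le C\theta\quad\text{where }|f|\le2\theta\ell.\tag{14}$$

d) *Voting: the correction.* Fix a smooth $\rho:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Set
$$G_k=\tfrac12\tanh\frac f{\theta\ell}-N\chi_k\,\rho\Big(\frac f{\theta\ell}\Big)\,e.$$
By (9), $G_k\in\mathcal M$. The second term is supported in $\{|f|\le2\theta\ell\}$. By (14) it has size at most $C\theta$ and gradient at most $C/\ell$. On that part of the patch, the first term has $t$-derivative at least $c/(\theta\ell)$. On the whole patch, the $t$-derivative of the first term is continuous and positive.

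For small $\theta$ it follows that $|G_k|\le3/4$ and $\operatorname{ess\,inf}\partial_tG_k>0$, so Lemma 4 ii) applies. It also follows that
$$G_k\operatorname{sign}f\ge1/4\quad\text{where }|f|\ge\theta\ell,\tag{15}$$
which gives (11).

Where $|f|\le\theta\ell$, the terms containing $e$ cancel in (10), leaving
$$Vf=\frac1{2N}\Big(\sum_k\psi_k\Big)\tanh\frac f{\theta\ell}.$$
This has the sign of $f$, since $\sum_k\psi_k\ge1$ on $U$.

On the rest of $U$, (12) shows that the $k$th term of (10) is $(1-\psi_k)v+\psi_kG_k+O(\ell)$. By (13) and (15), its product with $\operatorname{sign}f$ is at least $\min(c\theta^D,1/4)-O(\ell)$. This is positive for small $\ell$, which proves Theorem 2 ii). ∎
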